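# Learning Average-Reward Mean-Field Equilibria near the Contraction Boundary: Minimax Sample Complexity and a Lower Bound for Averaged Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akbaş, Saldı, Anahtarci and Kariksiz learn the equilibrium of an entropy-regularized average-reward mean-field game from a simulator. They assume a high temperature and a positive gap $g=\varepsilon-K$ between the minorization mass $\varepsilon$ and the Lipschitz constant $K$ of the kernel. Their sample bound grows at least like $g^{-3}$. We determine how far it can be improved under the same assumptions. Let $\eta$ be the target $\ell^1$ error for the population distribution, and let $\kappa=g+\eta$. For fixed $\varepsilon\in[2/3,1)$, small $\kappa$, and state and action spaces with $|S|\ge4$ and $|A|\log(|S||A|)\le g^{-2}$, the minimax number of simulator calls is
$$\Theta\big(|S|\,\eta^{-2}\kappa^{-2}\log(1/\kappa)\big).$$
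In the same regime, iterations that average sampled population updates with predetermined nonnegative weights need $\Omega(\eta^{-2}\kappa^{-3})$ calls. These include the original algorithm with any predetermined batch sizes, damping or iterate averaging. A bisection method attains the minimax rate. For $\varepsilon<2/3$, the singularity at $g=0$ disappears.

**MSC2020 subject classification:** 91A16, 62C20, 62L20, 90C40

## 1. Introduction

A stationary equilibrium of a mean-field game is a population distribution that reproduces itself when the agents respond optimally to it. The usual way to learn one is to simulate this feedback: fix a population, learn a best response, sample the resulting transitions, and repeat. Akbaş et al. [1] analyze this method under the average-reward criterion. Their structural condition is $K<\varepsilon$, which says that the dynamics forget the past faster than the population can influence them.

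We study the cost of learning as this inequality becomes tight. Put $g=\varepsilon-K$. The contraction modulus $C_{\mathcal F}$ of [1] satisfies $1-C_{\mathcal F}\le g$. Up to logarithms, [1, Corollary 5.10] gives expected error $\eta$ after
$$\frac{|S|^2|A|}{\eta^2(1-C_{\mathcal F})^3}$$
simulator calls. Two powers of the gap pay for the accuracy of each update, and the third pays for the number of updates. We show that, for $\varepsilon\ge2/3$, the third power is a real cost of averaged iterations. Other methods can reduce it to a logarithm, and no further.

### 1.1 Background and related work

**Learning mean-field equilibria.** Simulator-based fixed-point methods are developed in [11, 2, 1]. Light [16] uses bisection for games with a scalar interaction. Yardim, Goldman and He [19] prove PPAD-completeness for general Lipschitz games. Our lower bounds are statistical and hold inside the contractive class.

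**Nonlinear Markov chains.** For uncontrolled chains, Butkovsky [6] shows that $K\le\varepsilon$ is the sharp condition for uniqueness of the invariant law, when $K$ measures only the dependence on the population. His one-step estimate has a quadratic term, which we use in Lemma 2.3. It is the reason why $g+\eta$ replaces $g$ in our results.

**Stochastic fixed-point problems.** For a $\gamma$-contraction, stochastic approximation [9] and the minibatch Halpern iteration [4] have sample bounds of order $\eta^{-2}(1-\gamma)^{-3}$; see also [3, 10]. Bravo and Contreras [4] prove an $\Omega(\eta^{-3})$ bound for reaching residual $\eta$ with a nonexpansive map. It applies to linear-span algorithms, in dimension of order $1/\eta$. Shehu [17] proves a lower bound for all algorithms from a pair of affine contractions, and [20] proves one by reduction to mean estimation. Li et al. [15] show that noise passing through a maximum makes Q-learning suboptimal under standard step sizes. Section 4 uses a related bias.

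**Noisy bisection.** Querying the median of a multiplicatively updated density goes back to Horstein [13] and to Burnashev and Zigangirov [5]. The logarithmic cost of noisy binary search is studied in [14]. Querying a central point of the remaining candidates also underlies recent algorithms for noiseless contractions [8, 12]. We combine these ideas with the potential argument for exponential weights [7].

### 1.2 The gap addressed by this paper

Lower bounds based on a single unknown mean do not capture the search that a nonlinear kernel can force on the learner. They also do not distinguish between algorithms. We know of no earlier result that determines the joint dependence on $|S|$, $g$ and $\eta$ for these games. Nor do we know of a cubic lower bound in fixed dimension that holds for every schedule of nonnegative averaging weights.

### 1.3 Main results and contributions

We work under the assumptions of [1], with $K\ge\varepsilon/2$, and write $\kappa=g+\eta$. Both lower bounds require $\varepsilon\ge2/3$ and $\kappa\le c(1-\varepsilon)$ for an absolute constant $c$.

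1. *A lower bound for all learners.* For $|S|\ge4$, every adaptive randomized learner needs $\Omega(|S|\eta^{-2}\kappa^{-2}\log(1/\kappa))$ calls (Theorem 3.2).

2. *A larger lower bound for averaged iterations.* For $|S|\ge3$ and each initial distribution, a single game with three recurrent states forces $\Omega(\eta^{-2}\kappa^{-3})$ calls for every predetermined choice of nonnegative weights. Synchronous sampling costs a further factor $|S|$ (Theorem 4.4). For fixed $S$, $A$ and $\varepsilon$, the algorithm of [1] matches this up to a logarithm (Remark 4.5).

3. *A matching upper bound.* For fixed $\varepsilon$, a bisection method attains the first bound, including its logarithm, whenever $|A|\log(|S||A|)\le g^{-2}$ (Theorem 5.2). For fixed $S$ and $A$ with $|S|\ge4$, the worst case over $g$ is thus of order $\eta^{-4}\log(1/\eta)$, against at least $\eta^{-5}$ for averaged iterations.

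4. *A threshold at $\varepsilon=2/3$.* For fixed $\varepsilon<2/3$ and fixed $S$ and $A$, $O(\eta^{-2})$ calls suffice uniformly in $g$. The restriction on $\varepsilon$ in the minimax lower bound is therefore necessary (Corollary 5.3).

### 1.4 Organization

Section 2 gives the model and two lemmas, whose proofs are in Appendix A. Sections 3 and 4 prove the lower bounds. Section 5 presents the optimal learner, and Section 6 concludes.

**Notation.** We write $\Delta(S)$ for the probability simplex, $e_x$ for the point mass at $x$, and $\mathrm{sp}(f)=\max f-\min f$. The projection of $z\in\mathbb R$ onto $[-\rho,\rho]$ is $[z]_\rho$. Logarithms are natural.

## 2. The Model and the Population Drift

### 2.1 Games and learners

A game has finite state and action spaces $S$ and $A$, with $|S|\ge2$, a kernel $P(\cdot\mid x,a,m)$ and a reward $r(x,a,m)$, where $m\in\Delta(S)$. The constants $K$ and $L$ below are $K_1$ and $L_1$ in [1].

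**Assumption 2.1.** There is a measure $\nu$ of mass $\varepsilon\in(0,1)$ with $P(\cdot\mid x,a,m)\ge\nu$ for all $x,a,m$. Moreover,
$$\|P(\cdot\mid x,a,m)-P(\cdot\mid x',a',m')\|_1\le K\big(\mathbf 1_{x\ne x'}+2\cdot\mathbf 1_{a\ne a'}+\|m-m'\|_1\big),$$
$$|r(x,a,m)-r(x',a',m')|\le L\big(\mathbf 1_{x\ne x'}+\mathbf 1_{a\ne a'}+\|m-m'\|_1\big).$$

Throughout, $L>0$ and $\varepsilon/2\le K<\varepsilon$. The temperature $\delta$ is any number above the threshold of [1]:
$$\delta>\frac{KL(\varepsilon+K)}{\varepsilon^2g},\qquad g:=\varepsilon-K. \tag{1}$$

For $Q:S\times A\to\mathbb R$, put $V_Q(x)=\delta\log\sum_a e^{Q(x,a)/\delta}$ and $\sigma_\delta(Q)(a\mid x)=e^{(Q(x,a)-V_Q(x))/\delta}$. Let $Q_m^*$ be the fixed point, modulo constants, of
$$(\mathcal L_mQ)(x,a)=r(x,a,m)+\sum_yP(y\mid x,a,m)V_Q(y).$$
Write $P_m^\pi(\cdot\mid x)=\sum_a\pi(a\mid x)P(\cdot\mid x,a,m)$. We use three facts from [1].

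- **(F1)** [Corollary 4.16] The equilibrium population $m^*$ is unique. It satisfies $m^*=m^*P_{m^*}^{\pi^*}$, where $\pi^*=\sigma_\delta(Q^*_{m^*})$.
- **(F2)** [Theorem 3.5, Lemma 3.12, Proposition 4.8] The operator $\mathcal L_m$ is a $(1-\varepsilon)$-contraction in the span seminorm. For every $x$,
$$\|\sigma_\delta(Q)(\cdot\mid x)-\sigma_\delta(Q')(\cdot\mid x)\|_1\le \mathrm{sp}\big(Q(x,\cdot)-Q'(x,\cdot)\big)/(2\delta),$$
$$\|P_m^\pi(\cdot\mid x)-P_{m'}^{\pi'}(\cdot\mid x)\|_1\le K\big(\|\pi(\cdot\mid x)-\pi'(\cdot\mid x)\|_1+\|m-m'\|_1\big).$$
- **(F3)** [Theorem 5.5, Lemma 4.10] For every $n\ge0$, soft Q-learning at population $m$, started from zero, uses $n|S||A|$ calls and returns $Q$ with
$$\mathbb E\,\mathrm{sp}(Q-Q_m^*)^2\le C_\varepsilon L^2\log(|S||A|)/(n+1).$$

A simulator call at $(x,a,m)$ returns $r(x,a,m)$ and a fresh sample from $P(\cdot\mid x,a,m)$. A learner knows $S,A,\varepsilon,K,L,\delta$ and may choose its calls adaptively and at random.

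**Definition 2.2 (Minimax complexity).** $N(\eta)$ is the least $n$ such that some learner with at most $n$ calls returns $\widehat m$ with $\mathbb E\|\widehat m-m^*\|_1\le\eta$ in every game satisfying Assumption 2.1.

### 2.2 The drift towards equilibrium

**Lemma 2.3 (Population drift).** Let $m,\bar m\in\Delta(S)$, $\pi=\sigma_\delta(Q)$ and $D=\|m-m^*\|_1$. Then
$$\|mP_m^\pi-m^*\|_1\le D-\varphi(D)+\tfrac56\,g\,\|\bar m-m^*\|_1+\frac gL\,\mathrm{sp}(Q-Q^*_{\bar m}), \tag{2}$$
where $\varphi(D)=gD+KD^2/2$. If $\varepsilon<2/3$, then (2) also holds with $\varphi(D)=(g+1-3\varepsilon/2)D$.

The proof is in Appendix A.1.

### 2.3 Games with a prescribed population map

For the lower bounds, let $\varepsilon\ge2/3$, choose a scale $\tau>0$, and set
$$b=1-\varepsilon-g-2\tau,\qquad \gamma=\frac K{1-b},\qquad \alpha=1-\gamma=\frac{2(g+\tau)}{1-b}.$$
We will take $\tau$ to be an absolute multiple of $\eta$. If $\kappa\le c(1-\varepsilon)$ with $c$ small enough, then
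$$0\le b\le\tfrac13,\qquad 2(g+\tau)\le\alpha\le3(g+\tau)\le\tfrac18. \tag{3}$$

**Lemma 2.4 (Embedding).** Assume $\varepsilon\ge2/3$ and (3). Let $u$ be uniform on $S_0\subseteq S$, and let $\iota:S\to S_0$ be the identity on $S_0$. Suppose that $H:\Delta(S)\to\mathbb R^{S_0}$ is $1$-Lipschitz in $\ell^1$, and that its entries sum to zero and are at least $-2\tau/|S_0|$. Then
$$P(\cdot\mid x,a,m)=b\,e_{\iota(x)}+(1-b)u+KH(m),\qquad r\equiv0, \tag{4}$$
satisfies Assumption 2.1 with $\nu=\varepsilon u$. Its equilibrium is the unique solution of $m^*=u+\gamma H(m^*)$.

The proof is in Appendix A.2.

## 3. A Lower Bound for All Learners

We split the states into blocks. Each block has a hidden sign that shifts the equilibrium. The simulator reveals this sign only when another coordinate of the queried population lies in a narrow hidden window. Finding the window is a noisy search problem, and this produces the logarithm.

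### 3.1 The construction

Let $k=\lfloor|S|/4\rfloor$, identify $S_0$ with $\{1,\dots,k\}\times\{1,2,3,4\}$, and fix any $\iota$. Put
$$z_i(m)=m(i,1)-m(i,2),\qquad s_i(m)=m(i,3)-m(i,4),$$
$$\rho=\tau/k,\qquad \omega=\alpha\rho,\qquad M=\lfloor1/(4\alpha)\rfloor,\qquad \Theta=\{2\omega j:0\le j<M\}\subset[0,\rho/2].$$
The windows $(\theta-\omega,\theta+\omega)$, $\theta\in\Theta$, are disjoint. For $\theta\in\Theta$ and $\chi\in\{-1,+1\}$, define
$$G_{\theta,\chi}(z,s)=\Big(\big[z-[z-\theta]_\omega\big]_\rho,\ \big[s+\chi(\omega-|z-\theta|)_+\big]_\rho\Big),\qquad G_\varnothing(z,s)=([z]_\rho,[s]_\rho).$$

These maps are $1$-Lipschitz in $\ell^1$. Indeed, before the outer projections, $G_{\theta,\chi}$ is continuous and piecewise affine. Its derivative in $s$ is $(0,1)$. Its derivative in $z$ is $(1,0)$ outside the window and $(0,\pm1)$ inside it.

Assign one such map $G_i$ to each block. On block $i$, let
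$$H(m)=\tfrac12\big(G_i^1,\,-G_i^1,\,G_i^2,\,-G_i^2\big),$$
where the two components of $G_i$ are evaluated at $(z_i(m),s_i(m))$. Then $H$ is $1$-Lipschitz, and its entries are at least $-\rho/2=-2\tau/|S_0|$. So Lemma 2.4 applies.

At equilibrium, $(z_i,s_i)$ is the unique fixed point of $\gamma G_i$. If $G_i=G_{\theta,\chi}$, this point is $(\gamma\theta,\chi\gamma(\rho-\theta))$. To check this, note that $|\gamma\theta-\theta|=\alpha\theta\le\omega/2$ and $\omega-\alpha\theta=\alpha(\rho-\theta)$. In particular,
$$\chi\,s_i(m^*)\ge\rho/4. \tag{5}$$

### 3.2 The information bound

Fix a learner with at most $n$ calls, a block $i$, and the maps in all other blocks. Let $\mathbb P_{\theta,\chi}$ and $\mathbb P_\varnothing$ be the laws of the transcript, including the learner's randomness, for the corresponding choices of $G_i$. Put $I=24k\omega^2$.

**Lemma 3.1 (The sign stays hidden).** If $M\ge2^{16}$ and $nI\le\frac1{16}\log M$, then
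$$\frac1M\sum_{\theta\in\Theta}\mathrm{TV}(\mathbb P_{\theta,+},\mathbb P_{\theta,-})\le\frac12 .$$

*Proof.* *Step 1 (one call).* Compare any two of $G_\varnothing,G_{\theta,+},G_{\theta,-}$ at the same query. The next-state laws differ in at most four entries, by at most $\omega$ in each. All entries on $S_0$ are at least $\varepsilon/(4k)\ge1/(6k)$. Their Kullback–Leibler divergence is bounded by their chi-square divergence, which is at most $I$. By the chain rule,
$$\mathrm{KL}(\mathbb P_{\theta,-}\,\|\,\mathbb P_\varnothing)\le nI.$$

*Step 2 (the window is seldom queried).* Let $n_0=\lfloor1/(8I)\rfloor$. Let $E_\theta$ be the event that more than $n_0$ calls use a population with $|z_i(m)-\theta|<\omega$. The windows are disjoint, so at most $8nI$ of these events occur on any transcript. Hence
$$q:=\frac1M\sum_\theta\mathbb P_\varnothing(E_\theta)\le\frac{\log M}{2M}\le M^{-1/2}.$$
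Put $p=M^{-1}\sum_\theta\mathbb P_{\theta,-}(E_\theta)$. Apply data processing to the joint law of a uniform $\theta$ and the transcript, as in Fano's inequality [18]. This gives $nI\ge p\log(1/q)-\log2$. Therefore
$$p\le\frac18+\frac{2\log2}{\log M}\le\frac14 .$$

*Step 3 (few queries reveal little).* The maps $G_{\theta,+}$ and $G_{\theta,-}$ agree outside the window. Consider a simulator that uses $G_{\theta,-}$ for the first $n_0$ calls inside the window and $G_{\theta,+}$ for all other calls. Let $\mathbb P'_\theta$ be its transcript law. The chain rule gives
$$\mathrm{KL}(\mathbb P'_\theta\,\|\,\mathbb P_{\theta,+})\le n_0I\le1/8,$$
so $\mathrm{TV}(\mathbb P'_\theta,\mathbb P_{\theta,+})\le1/4$ by Pinsker's inequality. The laws $\mathbb P'_\theta$ and $\mathbb P_{\theta,-}$ agree off $E_\theta$. Thus
$$\mathrm{TV}(\mathbb P_{\theta,+},\mathbb P_{\theta,-})\le\tfrac14+\mathbb P_{\theta,-}(E_\theta).$$
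Average over $\theta$ and use Step 2. ∎

**Theorem 3.2 (Minimax lower bound).** There is an absolute constant $c>0$ such that, if $\varepsilon\in[2/3,1)$, $|S|\ge4$ and $\kappa=g+\eta\le c(1-\varepsilon)$, then
$$N(\eta)\ge c\,\frac{|S|\log(1/\kappa)}{\eta^2\kappa^2}.$$

*Proof.* Take $\tau=32\eta$, so that $\alpha\le96\kappa$. For small $c$, we have $M\ge\max\{2^{16},\kappa^{-1/2}\}$. Following Assouad's method [18], draw the pairs $(\theta_i,\chi_i)$ independently and uniformly.

Suppose that $nI\le\frac1{16}\log M$. Conditioning on the other blocks and applying Lemma 3.1 gives
$$\mathbb P\big(\chi_is_i(\widehat m)\le0\big)\ge\tfrac12\big(1-\tfrac12\big)=\tfrac14$$
for each $i$. By (5),
$$\mathbb E\|\widehat m-m^*\|_1\ge\sum_{i=1}^k\mathbb E|s_i(\widehat m)-s_i(m^*)|\ge\frac{k\rho}{16}=2\eta .$$
Some game in the family therefore has expected error above $\eta$. It follows that
$$N(\eta)>\frac{\log M}{16I}=\frac{k\log M}{384\,\alpha^2\tau^2}.$$
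Since $k\ge|S|/7$, this proves the theorem. ∎

**Remark 3.3 (The policy).** The same construction makes the policy hard to learn. Take $|S|=4$, $A=\{a_1,a_2\}$ and the known reward $r(x,a,m)=Ls_1(m)\mathbf 1_{a=a_1}$. This changes neither $m^*$ nor the information in a call, and
$$\pi^*(a_1\mid x)=\tfrac12+\tfrac12\tanh\big(Ls_1(m^*)/(2\delta)\big).$$
With fewer calls than in Theorem 3.2, Lemma 3.1 shows that the expected $\ell^1$ error of the policy at any given state is at least $\frac14\tanh(4L\eta/\delta)$ in some game.

## 4. A Lower Bound for Averaged Iterations

### 4.1 The class of algorithms

**Definition 4.1 (Averaged iteration).** An averaged iteration with $n$ updates is specified by $m_0\in\Delta(S)$ and deterministic weights $w_{tl}\ge0$ with $\sum_{l=0}^{t-1}w_{tl}=1$. It forms
$$m_t=w_{t0}m_0+\sum_{l=1}^{t-1}w_{tl}Z_l,\qquad 1\le t\le n+1,$$
and returns $m_{n+1}$. At each $t\le n$ it chooses a policy $\pi_t$ from the past, possibly using additional simulator calls. It then obtains $Z_t$ by one of two protocols, fixed for the run.

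- *Single sample.* Draw $X_t\sim m_t$, $A_t\sim\pi_t(\cdot\mid X_t)$ and $Y_t\sim P(\cdot\mid X_t,A_t,m_t)$. Set $Z_t=e_{Y_t}$.
- *Synchronous.* Draw $Y_t^{x,a}\sim P(\cdot\mid x,a,m_t)$ for every $(x,a)$. Set $Z_t=\sum_{x,a}m_t(x)\pi_t(a\mid x)e_{Y_t^{x,a}}$. Here we require $\pi_t$ to be uniform when $r\equiv0$.

Algorithm 2 of [1] is a synchronous averaged iteration. A batch consists of several updates at the same population, and the next population is their mean. When $r\equiv0$, its Q-iterates are constant functions, so its policies are uniform. The definition also covers damping, Halpern anchoring, reuse of old updates and Polyak–Ruppert averaging.

### 4.2 A game that turns noise into bias

Given $m_0$, choose three states $S_0=\{+,-,\circ\}$, labeled so that $m_0(+)\ge m_0(-)$. Let $\iota$ send all other states to $\circ$. Define
$$s(m)=m(+)-m(-)+\gamma\tau,\qquad z(m)=m(S\setminus\{+,-\})-\tfrac13,$$
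$$h(m)=\min\big\{\tau,\ (s(m)+|z(m)|)_+\big\},\qquad H(m)=\tfrac12\big(h(m)-\tau\big)(e_+-e_-).$$
The functions $s$ and $z$ depend on disjoint sets of coordinates, so $H$ is $1$-Lipschitz. Its entries are at least $-\tau/2$, and Lemma 2.4 applies. The equilibrium is $m^*=u-\frac12\gamma\tau(e_+-e_-)$, at which $s=z=h=0$. Thus
$$\|m-m^*\|_1\ge h(m)\quad\text{for all }m,\qquad s(m_0)\ge\gamma\tau. \tag{6}$$

Noise of either sign in $z$ pushes $s$ upwards. An iteration can suppress this bias by averaging over a long history, but it then forgets its initial error slowly. The next two lemmas quantify the bias.

**Lemma 4.2 (Clipping).** Let $\bar h\in[0,\tau]$ and $U$ be random variables, not necessarily independent. Suppose that $\mathbb EU\ge0$ and $\mathbb EU^2\le B^2(\mathbb EU)^2$ for some $B\ge1$. Then $h=\min\{\tau,(\bar h+U)_+\}$ satisfies
$$\mathbb Eh\ge\min\big\{\tau/(4B^2),\ \mathbb E\bar h+\tfrac12\mathbb EU\big\}.$$

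*Proof.* Pointwise, $h\ge\bar h+U-|U|\mathbf 1_{h=\tau}$. The Cauchy–Schwarz and Markov inequalities give
$$\mathbb Eh\ge\mathbb E\bar h+\big(1-B\sqrt{\mathbb Eh/\tau}\big)\,\mathbb EU.$$
If $\mathbb Eh\le\tau/(4B^2)$, the factor in parentheses is at least $1/2$. ∎

Write $s_t,z_t,h_t$ for the values at $m_t$. Put $\mu_t=\mathbb Eh_t$ for $t\ge1$, and $\mu_0=\tau$. Define probability vectors $p_t$ on $\{0,\dots,t-1\}$ recursively by
$$p_t=w_{t0}e_0+\sum_{l=1}^{t-1}w_{tl}\big((1-b)e_l+b\,p_l\big).$$
Finally, set $v_t=\sum_{l=1}^{t-1}p_{tl}^2\varsigma_l^2$, where
$$\varsigma_l^2=\begin{cases}1&\text{(single sample)},\\ \big(w_{l0}^2\|m_0\|_2^2+(1-w_{l0})^2\big)/|A|&\text{(synchronous)}.\end{cases}$$
All of $p_t$, $\varsigma_l$ and $v_t$ are deterministic.

**Lemma 4.3 (Noise produces bias).** There are absolute constants $c_1\in(0,1/4]$ and $c_2>0$ such that, for $1\le t\le n+1$,
$$\mu_t\ge\min\Big\{c_1\tau,\ \gamma\sum_{l=0}^{t-1}p_{tl}\mu_l+c_2\sqrt{v_t}\Big\}. \tag{7}$$

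*Proof.* *Step 1 (unrolling).* By (4),
$$s(Z_l)=bs_l+Kh_l+\xi_l,\qquad z(Z_l)=bz_l+\xi_l',$$
where $\xi_l$ and $\xi_l'$ are martingale differences. Put $\Xi_t=\sum_{l\ge1}p_{tl}\xi_l$ and $\Xi'_t=\sum_{l\ge1}p_{tl}\xi'_l$. Since $s$ and $z$ are affine and $K=\gamma(1-b)$, induction gives
$$s_t=p_{t0}s(m_0)+\gamma\sum_{l\ge1}p_{tl}h_l+\frac{\Xi_t}{1-b},\qquad z_t=p_{t0}z(m_0)+\frac{\Xi_t'}{1-b}.$$
Hence $s_t+|z_t|=\bar h_t+U_t$, with
$$\bar h_t=\gamma\Big(p_{t0}\tau+\sum_{l\ge1}p_{tl}h_l\Big)\in[0,\tau],\qquad U_t=p_{t0}\big(s(m_0)-\gamma\tau\big)+\frac{\Xi_t}{1-b}+|z_t|.$$

*Step 2 (size of the noise).* Given the past, $Z_l$ is a weighted average of independent point masses. Its squared weights sum to a number in $[\varsigma_l^2/3,\,2\varsigma_l^2]$. This is immediate for a single sample. In the synchronous case the sum is $\|m_l\|_2^2/|A|$, and $m_l-w_{l0}m_0$ is a nonnegative vector of mass $1-w_{l0}$ on three states.

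Each sample equals $\circ$ with conditional probability in $[2/9,5/9]$, so the indicator of this event has variance at least $1/6$. Consequently,
$$\mathbb E(\Xi'_t)^2\ge v_t/18.$$
Hoeffding's lemma, applied conditionally at each step, bounds both $\mathbb Ee^{\lambda\Xi_t}$ and $\mathbb Ee^{\lambda\Xi_t'}$ by $e^{\lambda^2v_t}$ for all real $\lambda$. Their second moments are therefore $O(v_t)$, and their fourth moments are $O(v_t^2)$. Hölder's inequality
$$\mathbb E(\Xi_t')^2\le(\mathbb E|\Xi'_t|)^{2/3}\big(\mathbb E(\Xi_t')^4\big)^{1/3}$$
now gives $\mathbb E|\Xi'_t|\ge4c_2\sqrt{v_t}$ for an absolute $c_2>0$.

*Step 3 (clipping).* By (6),
$$\mathbb EU_t\ge\mathbb E|z_t|\ge\tfrac12\mathbb E|z_t-\mathbb Ez_t|\ge2c_2\sqrt{v_t}.$$
Since $\operatorname{Var}|z_t|\le\operatorname{Var}z_t$, Step 2 also gives $\operatorname{Var}U_t=O(v_t)$. Thus $\mathbb EU_t^2\le B^2(\mathbb EU_t)^2$ for an absolute $B\ge1$. Lemma 4.2 yields (7) with $c_1=1/(4B^2)$. ∎

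### 4.3 The cubic lower bound

**Theorem 4.4 (Cost of averaging).** There is an absolute constant $c>0$ with the following property. Let $\varepsilon\in[2/3,1)$, $|S|\ge3$ and $\kappa=g+\eta\le c(1-\varepsilon)$. For every $m_0$ there is a game satisfying Assumption 2.1 in which every averaged iteration started at $m_0$ with $\mathbb E\|m_{n+1}-m^*\|_1\le\eta$ makes at least
$$\frac{c}{\eta^2\kappa^3}\ \text{ calls (single sample)},\qquad \frac{c\,|S|}{\eta^2\kappa^3}\ \text{ calls (synchronous)}.$$

*Proof.* Use the game of Section 4.2 with $\tau=4\eta/c_1$. Let $T=n+1$. Let $\varsigma^2=1$ for single samples and $\varsigma^2=1/|A|$ for synchronous updates. Suppose that
$$T\le\frac{c_2^2\,\varsigma^2}{1152\,\alpha^3\eta^2}. \tag{8}$$
We prove by induction that
$$\mu_t\ge\ell_t:=\eta\,(3-t/T),\qquad 0\le t\le T.$$

Call $t$ *anchored* if $t=0$ or $w_{t0}>1/2$. Every anchored index has $\mu_t\ge4\eta$. For $t\ge1$ this follows from (7), because $\gamma p_{t0}\mu_0\ge\gamma w_{t0}\tau\ge\tau/4\ge c_1\tau$. Every unanchored index $l$ has $\varsigma_l^2\ge\varsigma^2/4$.

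Now let $t$ be unanchored, and let $J$ be the set of unanchored $l$ with $0<t-l<8\alpha T$. Then $|J|\le8\alpha T$. The induction hypothesis and $8\alpha\le1$ give
$$\mu_l\ge\ell_t\quad(l\in J),\qquad \mu_l\ge\ell_t+8\alpha\eta\quad(l<t,\ l\notin J).$$

*Case 1: $p_t(J)\le1/2$.* Much of the weight lies on old or anchored indices. Since $\ell_t+4\alpha\eta\le4\eta$,
$$\gamma\sum_lp_{tl}\mu_l\ge(1-\alpha)(\ell_t+4\alpha\eta)\ge\ell_t.$$

*Case 2: $p_t(J)>1/2$.* Most of the weight lies on a few recent indices. The Cauchy–Schwarz inequality gives
$$v_t\ge\frac{\varsigma^2}{16|J|}\ge\frac{\varsigma^2}{128\,\alpha T}.$$
By (8), $c_2\sqrt{v_t}\ge3\alpha\eta\ge\alpha\ell_t$. Hence $\gamma\sum_lp_{tl}\mu_l+c_2\sqrt{v_t}\ge\ell_t$.

In both cases (7) gives $\mu_t\ge\ell_t$. By (6), the output has expected error at least $\ell_T=2\eta$.

A successful iteration therefore violates (8). It also has $n\ge1$, since $\|m_0-m^*\|_1\ge\gamma\tau>\eta$. As $\alpha=O(\kappa)$, we obtain
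$$n\ge T/2\ge c\,\varsigma^2\eta^{-2}\kappa^{-3}.$$
Each synchronous update uses $|S||A|$ calls, which completes the proof. ∎

The game does not depend on the weights. The bound thus holds even if the weights are tuned with full knowledge of the game. By conditioning, it also holds for random weights drawn independently of the sampling.

**Remark 4.5 (The exponent three is attained).** Run Algorithm 2 of [1] with both inner sample sizes equal to $n'$, and let $D_k$ be its expected error after $k$ outer steps. Its empirical kernel adds expected error at most $\sqrt{|S|/n'}$ per step [1, Lemma 5.7]. Lemma 2.3 with $m=\bar m$, fact (F3) and Jensen's inequality give, for fixed $S,A,\varepsilon$,
$$D_{k+1}\le D_k-\tfrac\varepsilon6D_k(g+D_k)+O(1/\sqrt{n'}).$$
Choose $n'=O(\eta^{-2}\kappa^{-2})$ so that the last term is at most $\varepsilon\eta\kappa/48$. If $D_k\ge\eta/2$, then $D_{k+1}\le(1-\varepsilon\kappa/24)D_k$. Otherwise $D_{k+1}\le\eta$. Hence $O(\eta^{-2}\kappa^{-3}\log(2/\eta))$ calls suffice.

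## 5. Optimal Learning by Quantile Bisection

A transition from $x$ to $x'$ is weak evidence that the queried population has too much mass at $x$ and too little at $x'$. Our learner records this evidence in one density per state. The medians of these densities need not sum to one, so it queries their quantiles at a common level.

### 5.1 Bisection under a fixed policy

**Algorithm 1 (Quantile bisection).** The inputs are a policy $\pi$, a center $\bar m\in\Delta(S)$, a scale $y>0$, a rate $\lambda\in(0,1]$ and a number of steps $n$. For $x\in S$ and $\theta\in[0,1]$, set
$$f_{1,x}(\theta)=\exp\big(-|S|\,|\theta-\bar m(x)|/y\big).$$
For $t=1,\dots,n$:

1. Let $F_{t,x}$ be the distribution function of the density proportional to $f_{t,x}$. Choose $q_t$ with $\sum_xF_{t,x}^{-1}(q_t)=1$, and put $m_t(x)=F_{t,x}^{-1}(q_t)$.
2. Draw $X_t\sim m_t$, $A_t\sim\pi(\cdot\mid X_t)$ and $Y_t\sim P(\cdot\mid X_t,A_t,m_t)$. Put $\zeta_t=e_{X_t}-e_{Y_t}$.
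3. Set $f_{t+1,x}(\theta)=f_{t,x}(\theta)\exp\big(\lambda\zeta_t(x)\operatorname{sign}(m_t(x)-\theta)\big)$.

Return $n^{-1}\sum_tm_t$.

The level $q_t$ exists and is unique, because the sum of the quantiles increases continuously and strictly from $0$ to $|S|$. Each step solves one monotone scalar equation and changes at most two densities.

**Lemma 5.1 (Bound on the average drift).** The populations queried by Algorithm 1 satisfy
$$\frac1n\sum_{t=1}^n\mathbb E\Big[\|m_t-m^*\|_1-\|m_tP^\pi_{m_t}-m^*\|_1\Big]\le3\lambda+\frac{|S|}{\lambda n}\Big(\log\frac{2y}\lambda+\frac{\|\bar m-m^*\|_1+\lambda}y\Big).$$

*Proof.* Put $d=|S|$ and $\Phi_t=\prod_x\int_0^1f_{t,x}$. Then $\Phi_1\le(2y/d)^d$.

*Step 1 (upper bound on the potential).* Under the normalized density $f_{t,x}$, the variable $\operatorname{sign}(m_t(x)-\theta)$ has mean $2q_t-1$, which does not depend on $x$. Moreover, $\sum_x\zeta_t(x)=0$ and $\|\zeta_t\|_2^2\le2$. Hoeffding's lemma gives
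$$\frac{\Phi_{t+1}}{\Phi_t}\le\exp\Big(\lambda(2q_t-1)\sum_x\zeta_t(x)+\frac{\lambda^2}2\|\zeta_t\|_2^2\Big)\le e^{\lambda^2}.$$

*Step 2 (lower bound on the potential).* Fix a cube $\mathcal B\subset[0,1]^S$ of side $\lambda/d$ containing $m^*$. Every $\theta\in\mathcal B$ satisfies $\|\theta-m^*\|_1\le\lambda$. Let $R$ be the average over $\theta\in\mathcal B$ of $\sum_t\langle\zeta_t,\operatorname{sign}(m_t-\theta)\rangle$. Restrict the integral defining $\Phi_{n+1}$ to $\mathcal B$ and apply Jensen's inequality:
$$\Phi_{n+1}\ge(\lambda/d)^d\exp\Big(\lambda R-\frac{d(\|\bar m-m^*\|_1+\lambda)}y\Big).$$
Together with Step 1, this gives, on every sample path,
$$R\le\lambda n+\frac d\lambda\Big(\log\frac{2y}\lambda+\frac{\|\bar m-m^*\|_1+\lambda}y\Big). \tag{9}$$

*Step 3 (expectations).* Put $m_t'=m_tP^\pi_{m_t}$. The conditional mean of $\zeta_t$ is $m_t-m_t'$. For $\theta\in\mathcal B$,
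$$\langle m_t-m_t',\operatorname{sign}(m_t-\theta)\rangle\ge\|m_t-\theta\|_1-\|m_t'-\theta\|_1\ge\|m_t-m^*\|_1-\|m'_t-m^*\|_1-2\lambda.$$
Taking expectations in (9) proves the lemma. ∎

### 5.2 Learning the equilibrium

**Theorem 5.2 (Upper bound).** Let $\varepsilon\in(0,1)$, $\varepsilon/2\le K<\varepsilon$ and $\eta\in(0,1]$, and assume (1). With $\kappa=g+\eta$,
$$N(\eta)\le C\,\frac{|S|}{\eta^2\kappa^2}\Big(\log\big(e+\kappa^{-1}\big)+g^2|A|\log(|S||A|)\Big),$$
where $C$ depends only on $\varepsilon$. If $\varepsilon<2/3$, the bound also holds with $\kappa=1$.

*Proof.* For the first claim, take the first function $\varphi$ of Lemma 2.3, with $\kappa(y)=g+y$ and $c_3=\varepsilon/15$. For the second claim, take the second function, with $\kappa(y)=1$ and $c_3=(1-3\varepsilon/2)/2$. In both cases $\varphi$ is convex and strictly increasing, and
$$\varphi(0.9y)\ge\tfrac56gy+c_3\,y\,\kappa(y),\qquad 0<y\le2. \tag{10}$$

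*Step 1 (one epoch).* Suppose that we have an estimate $\bar m$ with $\mathbb E\|\bar m-m^*\|_1\le y\le2$. Put $\lambda=c_3y\kappa(y)/5$, so that $\lambda\le\min\{1,y\}$. Run soft Q-learning at $\bar m$ for $\lfloor C_\varepsilon g^2\log(|S||A|)/\lambda^2\rfloor$ iterations. By (F3), its output satisfies
$$(g/L)\,\mathbb E\,\mathrm{sp}(Q-Q^*_{\bar m})\le\lambda.$$
Next run Algorithm 1 with $\pi=\sigma_\delta(Q)$ and
$$n=\big\lceil|S|\,(\log(2y/\lambda)+2)/\lambda^2\big\rceil .$$
Apply Lemma 5.1 conditionally on $(\bar m,Q)$. Its right-hand side has expectation at most $4\lambda$. By (2) and (10),
$$\frac1n\sum_t\mathbb E\,\varphi(\|m_t-m^*\|_1)\le\tfrac56gy+5\lambda\le\varphi(0.9y).$$
By Jensen's inequality, the output has expected error at most $0.9y$.

*Step 2 (all epochs).* Start from any distribution. Run an epoch for each $y_j=2(0.9)^j$ that exceeds $\eta$, in increasing order of $j\ge0$. The final expected error is at most $\eta$. Up to a factor depending only on $\varepsilon$, epoch $j$ uses at most
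$$\frac{|S|}{y_j^2\kappa(y_j)^2}\Big(\log\big(e+\kappa(y_j)^{-1}\big)+g^2|A|\log(|S||A|)\Big)$$
calls. Since $\kappa(y_j)\ge\kappa(\eta)$ and $\sum_jy_j^{-2}=O(\eta^{-2})$, summing proves the theorem. ∎

**Corollary 5.3 (Sample complexity).** Fix $\varepsilon$, let $|S|\ge4$, and assume (1).

1. Suppose that $\varepsilon\ge2/3$, $g+\eta\le c(1-\varepsilon)$ and $|A|\log(|S||A|)\le g^{-2}$. Then, with constants depending only on $\varepsilon$,
$$N(\eta)=\Theta\Big(\frac{|S|}{\eta^2(g+\eta)^2}\log\frac1{g+\eta}\Big).$$
2. Suppose that $\varepsilon\ge2/3$, and fix $S$ and $A$. As $\eta\to0$,
$$\sup_{0<g\le\varepsilon/2}N(\eta)=\Theta\big(\eta^{-4}\log(1/\eta)\big),$$
whereas averaged iterations need $\Omega(\eta^{-5})$ calls in the worst case.
3. Suppose that $\varepsilon<2/3$, and fix $S$ and $A$. Then the same supremum is $O(\eta^{-2})$.

*Proof.* The upper bounds follow from Theorem 5.2. The lower bounds follow from Theorems 3.2 and 4.4, with $g=\eta$ in part 2. ∎

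## 6. Conclusion

For $\varepsilon\ge2/3$, the difficulty of learning near the boundary $K=\varepsilon$ is governed by $\kappa=g+\eta$. Averaged iterations pay $\kappa^{-3}$ for every predetermined choice of nonnegative weights, so a sharper analysis of the algorithm of [1] cannot remove its cubic dependence. The optimal dependence is $\kappa^{-2}\log(1/\kappa)$, and quantile bisection attains it.

Theorem 4.4 does not cover negative or data-dependent weights, and we do not know whether extrapolation alone can reach the minimax rate. We have also not optimized the policy-learning term in Theorem 5.2, which can dominate when $|A|\log(|S||A|)$ is much larger than $g^{-2}$.

## Appendix A. Proofs for Section 2

### A.1 Proof of Lemma 2.3

*Step 1 (the equilibrium policy).* We follow [6, inequality (4.1)]. The common part $m\wedge m^*$ has mass $1-D/2$. Its images under $P_m^{\pi^*}$ and $P_{m^*}^{\pi^*}$ differ by at most $(1-D/2)KD$. The two remainders each have mass $D/2$. By minorization, their images differ by at most $(1-\varepsilon)D$. Hence
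$$\|mP_m^{\pi^*}-m^*\|_1\le(1-g)D-KD^2/2. \tag{11}$$

*Step 2 (the soft Q-function).* Write $Q^*=Q^*_{m^*}$ and $V=V_{Q^*}$. The optimality equation and Assumption 2.1 give
$$|V(x)-V(x')|\le\max_a|Q^*(x,a)-Q^*(x',a)|\le L+(1-\varepsilon)\,\mathrm{sp}(V).$$
Therefore
$$\mathrm{sp}(V)\le L/\varepsilon,\qquad \max_a|Q^*(x,a)-Q^*(x',a)|\le L/\varepsilon. \tag{12}$$
Every entry of $\mathcal L_{\bar m}Q^*-\mathcal L_{m^*}Q^*$ has absolute value at most $(L+K\,\mathrm{sp}(V)/2)\|\bar m-m^*\|_1$. As in [1, Lemma 4.11], span contraction then gives
$$\mathrm{sp}(Q^*_{\bar m}-Q^*)\le\frac{L(2\varepsilon+K)}{\varepsilon^2}\,\|\bar m-m^*\|_1 .$$

*Step 3 (changing the policy).* By (1),
$$\frac K{2\delta}\le\frac{\varepsilon^2g}{2L(\varepsilon+K)}\le\frac gL.$$
Fact (F2) and Step 2 yield
$$\|mP_m^\pi-mP_m^{\pi^*}\|_1\le\frac K{2\delta}\,\mathrm{sp}(Q-Q^*)\le\frac gL\,\mathrm{sp}(Q-Q^*_{\bar m})+\frac{2\varepsilon+K}{2(\varepsilon+K)}\,g\,\|\bar m-m^*\|_1 .$$
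The last fraction is at most $5/6$ because $K\ge\varepsilon/2$. Adding (11) proves (2).

*Step 4 (the case $\varepsilon<2/3$).* By (12) and (F2), $\|\pi^*(\cdot\mid x)-\pi^*(\cdot\mid x')\|_1\le L/(\varepsilon\delta)$. Any two rows of $P_{m^*}^{\pi^*}$ thus differ in $\ell^1$ by at most
$$K+KL/(\varepsilon\delta)\le K+g=\varepsilon.$$
The Dobrushin coefficient of this kernel is therefore at most $\varepsilon/2$, and
$$\|mP_m^{\pi^*}-m^*\|_1\le KD+\varepsilon D/2=(3\varepsilon/2-g)D.$$
Use this in place of (11). ∎

### A.2 Proof of Lemma 2.4

The rows in (4) sum to one. Since $1-b\ge\varepsilon+2\tau$ and $K\le1$, they dominate $\varepsilon u$. They are $K$-Lipschitz in $m$ and do not depend on the action. Changing the state changes a row by at most
$$2b\le2(1-\varepsilon)-2g\le\varepsilon-g=K,$$
where we used $\varepsilon\ge2/3$. So Assumption 2.1 holds.

An invariant population is supported on $S_0$ and satisfies $m=bm+(1-b)u+KH(m)$. This is the equation $m=u+\gamma H(m)$, whose right-hand side is a contraction of the simplex. ∎
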